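# Bounded Total Influence Implies Sparse Attention in Masked Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for masked diffusion models with restricted context usually assume that each token depends mainly on its neighbours in a known geometry. We derive a form of locality from a condition that involves no geometry. Suppose that, in every context, revealing one token changes the posteriors of all tokens by at most $\eta$ in total. We prove that each token then has a fixed set of at most $K$ tokens such that attending only to these sets costs at most $\varepsilon$ per token in NELBO. For fixed $\eta$ and alphabet size, $K=\exp(\mathrm{poly}(1/\varepsilon))$, independently of the sequence length $L$, and the logits can be taken to have interaction order $\mathrm{poly}(1/\varepsilon)$. Consequently, for fixed $\varepsilon$, convex NELBO training learns every such distribution to per-token KL error $\varepsilon$ from $O(\log L)$ sequences in polynomial time. No graphical model, stationarity or lower bound on probabilities is required. The results cover all strongly Rayleigh distributions, and high-temperature spin systems with any set of hidden variables. With larger constants, the attention and learning results extend to mixtures with a fixed number of components. We also show that the logarithmic sample size and an exponential dependence on a power of $1/\varepsilon$ are necessary.

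## 1 Introduction

A masked diffusion model generates a sequence by filling in masked positions. At each step a predictor estimates the law of a masked token given the visible ones. This law may depend on the whole sequence, and restricting the tokens that the predictor can read is a basic way to reduce its computational and statistical cost.

Anonymous (2026) asked how the context length and size of the predictor should depend on the structure of the data. They obtain error bounds for sliding-window Transformers under three hypotheses on the posterior logits: shift equivariance, spatial decay and bounded interaction order. They test the last two numerically on Ising and General Time Reversible (GTR) chains. Their analysis leaves open why a distribution should have such posteriors, particularly when its positions have no natural geometry. Even for a graphical model, masking creates interactions that the clean law does not have.

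In this paper we show that one standard condition produces both locality and bounded interaction order, up to a small per-token error. The condition is bounded total influence, also called $\ell_\infty$-independence. It limits the total effect of revealing one token. It allows the affected tokens to be anywhere and to change with the context. For fixed influence bound, alphabet size and accuracy $\varepsilon$, it has three consequences.

1. A context-independent attention pattern with $O(1)$ tokens per position has excess NELBO at most $\varepsilon$ per token. The logits can have bounded order and bounded coefficient norm.
2. Up to changing an expected $\varepsilon$ fraction of its tokens, a sample can be generated with each token reading $O(1)$ independent random bits.
3. A masked diffusion model with per-token KL error $\varepsilon$ can be learned from $O(\log L)$ sequences in polynomial time, without knowing the attention pattern.

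The main obstacle is that the condition holds separately in each context. It does not directly prevent a token from depending on different positions in different contexts. Friedgut's junta theorem controls this behaviour for independent inputs, but our tokens are dependent and may obey hard constraints. We therefore apply his argument to the independent random seeds of the exact diffusion sampler. We then transfer the conclusion from seeds to tokens by comparing one short round of sequential decoding with parallel decoding.

## 2 Related Work

Huang et al. (2026) study masked diffusion with a finite window in a given metric, and also measure KL error per token. They show that decay of point-to-set correlations is sufficient, and prove a converse for a class of Gibbs measures on sparse random graphs. Sheriff (2026) gives end-to-end bounds for stationary sources under conditional mixing. As in Anonymous (2026), the geometry is part of the hypothesis. Here the attention sets are part of the conclusion. Wu & Cai (2026) and Kumar & Deb (2026) give statistical guarantees for latent-structure models and for Markov random fields, respectively.

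Logarithmic sample complexity is known for graphical models of bounded degree or width (Bresler, 2015; Klivans & Meka, 2017), and for structure learning in classes of restricted Boltzmann machines (Goel et al., 2020). These results need no mixing condition, but rely on a parametric form of the distribution. We use a similar regression algorithm and assume no parametric form.

Our junta argument starts from Friedgut (1998). Versions for Lipschitz maps on product spaces appear in Austin (2016) and Benjamini et al. (2016). Koehler et al. (2024) prove influence inequalities for bounded-degree Markov random fields with correlation decay. Writing a dependent law as a function of a sampler's seeds is also an established idea. Nam et al. (2022) use it for Ising models on trees, and Feng et al. (2026) use it for learning under locally sampleable graphical models. In our setting a local sampler is not assumed to exist.

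Chandrasekaran et al. (2026) use localization schemes to approximate noise-stable functions by low-degree polynomials under high-temperature distributions. We use a tool of this kind, Lemma B.1, and do not claim it as new. Low degree alone leaves $L^{O(r)}$ coefficients at order $r$. Sparsity is what makes our sample size logarithmic.

## 3 Approximation theory of sparse attention

**Model.** Let $X\sim P$ take values in $\mathcal A^L$, where $\mathcal A=[M]$ and $M,L\ge2$. A *pattern* is an element $z\in(\mathcal A\cup\{\mathtt m\})^L$, where $\mathtt m$ is the mask. Its size $|z|$ is its number of visible tokens. We write $z_J$ for $z$ with everything outside $J$ masked, and $z^{j\leftarrow a}$ for $z$ with the masked position $j$ set to $a$.

A pattern is *feasible* if $X$ agrees with its visible tokens with positive probability. For feasible $z$, let $\pi_i(z)\in\mathbb R^M$ be the conditional law of $X_i$ given this agreement. It is a point mass if $i$ is visible. We write $d$ for Hamming distance, $|\cdot|$ for the Euclidean norm of a vector, and $H$ for entropy in nats.

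A predictor $p_i(\cdot\mid z,\alpha)$ may depend on the reveal rate $\alpha\in[0,1]$. Let $S$ contain each position other than $i$ independently with probability $\alpha$, and put
$$\ell_i(p,\alpha)=\mathbb E\big[-\log p_i(X_i\mid X_S,\alpha)\big].$$
The continuous-time and $T$-step NELBO are
$$R(p)=\sum_{i=1}^L\int_0^1\ell_i(p,\alpha)\,d\alpha,\qquad R_T(p)=\frac1T\sum_{i=1}^L\sum_{s=0}^{T-1}\ell_i(p,s/T).$$
After a change of time variable, $R$ is the risk used by Anonymous (2026). Its minimum is $H(P)$.

An *attention pattern* is a family of sets $J=(J_i)_{i\in[L]}$. The best predictor that reads only $J_i$ at position $i$ is $p^J_i(z)=\pi_i(z_{J_i})$.

**Function class and regularity.** For a pattern $\sigma$, let $\chi_\sigma(z)$ be the indicator that $z$ shows all the visible tokens of $\sigma$. The class $\mathcal F(r,B)$ consists of the logits
$$F(z)=\sum_{|\sigma|\le r}w_\sigma\chi_\sigma(z),\qquad w_\sigma\in\mathbb R^M,\qquad \|w\|_1:=\sum_\sigma\|w_\sigma\|_1\le B .$$
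Thus $r$ bounds the interaction order. We make one assumption on the data.

**Assumption 3.1 (Bounded total influence).** There is $\eta\ge1$ such that, whenever $z^{j\leftarrow a}$ is feasible,
$$\sum_{i=1}^L\big\|\pi_i(z^{j\leftarrow a})-\pi_i(z)\big\|_1\le\eta .$$

Bounds on sums of influences are a standard way to prove spectral independence (Anari et al., 2020; Chen et al., 2020). The assumption is preserved, with the same $\eta$, by conditioning on tokens and by passing to a marginal. Section 7 gives examples.

## 4 Theoretical results - sparse attention

Throughout, $\varepsilon\in(0,1/2]$, $C_0$ is a sufficiently large absolute constant, and
$$\Lambda=(M/\varepsilon)^{C_0\eta},\qquad T=\lceil 8\varepsilon^{-1}\log M\rceil .$$
Neither quantity depends on $L$. The first theorem is our main result.

**Theorem 4.1 (Sparse attention).** *Under Assumption 3.1, there is an attention pattern with $|J_i|\le e^\Lambda$ for all $i$ such that*
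$$R(p^J)-H(P)\le\varepsilon L .$$

The sets $J_i$ depend on neither the visible tokens nor the reveal rate. Within these sets, low-order interactions suffice.

**Theorem 4.2 (Bounded interaction order).** *Under Assumption 3.1, there are logits $F_{i,s}\in\mathcal F(\Lambda,e^\Lambda)$, for $i\in[L]$ and $0\le s<T$, such that $p_i(\cdot\mid z,s/T)=\operatorname{Softmax}F_{i,s}(z)$ satisfies*
$$R_T(p)-H(P)\le\varepsilon L .$$
*For each $i$, these logits depend on a common set of at most $e^\Lambda$ positions.*

Let $W(P,Q)$ be the minimum of $\mathbb E\,d(X,\widetilde X)/L$ over couplings of $X\sim P$ and $\widetilde X\sim Q$.

**Theorem 4.3 (Local generation).** *Under Assumption 3.1, there is a function of independent fair bits, with values in $\mathcal A^L$, such that each output token depends on a fixed set of at most $e^\Lambda$ bits and the output law $Q$ satisfies $W(P,Q)\le\varepsilon$.*

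Mixtures can have long-range order and unbounded total influence. They are handled by adding a bounded set of tokens that every position reads.

**Corollary 4.4 (Mixtures).** *If $P$ is a mixture of $q$ laws that each satisfy Assumption 3.1, then the conclusion of Theorem 4.1 holds with $|J_i|\le q\log(2q)\,e^\Lambda$.*

The proofs are in Appendices C and D.

## 5 Masked Diffusion Models

### 5.1 Problem formulation

We observe $m$ independent sequences from $P$ and train a predictor for the $T$-step parallel sampler. This sampler gives each position an independent uniform label in $\{0,\dots,T-1\}$. In round $s$ it draws all tokens with label $s$ independently from $p_i(\cdot\mid z,s/T)$, where $z$ shows the tokens drawn in earlier rounds.

Let $P_p^{(T)}$ be the output law. Then $P_p^{(T)}(x)$ is an average over labels of a product of predicted probabilities. Jensen's inequality gives the usual bound
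$$D_{\rm KL}\big(P\,\|\,P_p^{(T)}\big)\le R_T(p)-H(P). \tag{5.1}$$
Thus a bound on $R_T$ already includes the error from parallel decoding.

### 5.2 Training

Fix $r$ and $B$. For each pair $(i,s)$, minimizing $\ell_i(\operatorname{Softmax}F,s/T)$ over $\mathcal F(r,B)$ is an $\ell_1$-constrained logistic regression with $N_{\rm par}\le M(LM+1)^r$ parameters. We make one pass of exponentiated gradient descent over the $m$ sequences, masking each independently, and average the iterates. Call the resulting predictor $\widehat p$. The algorithm is not given an attention pattern.

## 6 Theoretical results - Masked Diffusion Models

**Theorem 6.1 (Learning from logarithmically many sequences).** *Suppose Assumption 3.1 holds. With $r=\lfloor\Lambda\rfloor$, $B=e^\Lambda$ and $m=\lceil e^{3\Lambda}\log L\rceil$,*
$$\mathbb E\,D_{\rm KL}\big(P\,\|\,P_{\widehat p}^{(T)}\big)\le\mathbb E\,R_T(\widehat p)-H(P)\le2\varepsilon L .$$
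*Training and sampling take $(ML)^{O(\Lambda)}$ real arithmetic operations, counting exponentials.*

*For a mixture of $q$ such laws, the same error bound holds with $m=O(\log L)$ and $L^{O(1)}$ operations. In that case $r$, $B$ and the implied constants depend only on $q,M,\eta,\varepsilon$.*

Small KL error per token does not by itself give a coupling of generated and true samples. Such a coupling can also be obtained from logarithmically many sequences, by an estimator that uses exhaustive search.

**Theorem 6.2 (Wasserstein error).** *There is an estimator $\widehat Q$ that uses $C(M,\eta,\varepsilon)\log L$ sequences and satisfies $\mathbb E\,W(P,\widehat Q)\le\varepsilon$ for every $P$ obeying Assumption 3.1.*

The next theorem limits how far Theorems 4.1 and 6.1 can be improved.

**Theorem 6.3 (Lower bounds).** *Let $\mathcal C_L$ be the set of laws satisfying Assumption 3.1 with $M=2$ and $\eta=4$. There is an absolute constant $c>0$ such that the following hold for $\varepsilon\le c$.*

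*(a) For arbitrarily large $L$, some $P\in\mathcal C_L$ has $R(p^J)-H(P)>\varepsilon L$ for every attention pattern with $\max_i|J_i|\le\exp(c\varepsilon^{-1/3})$.*

*(b) If $L\ge1/\varepsilon$ and $m\le\exp(c\varepsilon^{-1/3})$, every estimator $\widehat P$ has $\sup_{P\in\mathcal C_L}\mathbb E\,D_{\rm KL}(P\|\widehat P)>\varepsilon L$.*

*(c) If $L$ is even and sufficiently large, and $m\le\frac12\log_2L$, the same supremum is at least $L/4$.*

Taking $\varepsilon=1/L$ in (b) shows that a total KL error of one nat requires $\exp(cL^{1/3})$ sequences. Efficient learning of the whole class is therefore impossible in unnormalized KL. The proofs are in Appendices E and F.

## 7 Examples

The posterior $\pi_i(z)$ is a mixture of the $\pi_i(z^{j\leftarrow a'})$, with weights that do not depend on $i$. To check Assumption 3.1, it is therefore enough to compare two feasible values at position $j$.

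### 7.1 Ising and GTR chains

Consider a nearest-neighbour model on a path or ring whose edge weights, after rescaling, lie in $[\kappa,1]$. Along a run of masked positions, the conditional law is a Markov chain. Any two rows of one of its transition matrices dominate each other up to a factor $\kappa^2$. Changing one boundary token therefore changes the marginal at distance $k$ by at most $(1-\kappa^2)^k$ in total variation.

Summing in both directions gives $\eta=4/\kappa^2$. This covers the models tested by Anonymous (2026) at every positive temperature and every positive mixing parameter.

### 7.2 Spin systems and hidden variables

Suppose $P$ has full support and its single-site conditionals satisfy
$$\sum_v d_{\rm TV}\big(P(X_v\in\cdot\mid x_{-v}),\,P(X_v\in\cdot\mid x'_{-v})\big)\le(1-\delta)\,d(x,x'). \tag{7.1}$$
Then one may take $\eta=2/\delta$, by a standard coupling argument (see Blanca et al., 2022). Run Glauber dynamics conditioned on $z^{j\leftarrow a}$ and on $z^{j\leftarrow a'}$, updating the same site with an optimal coupling. Under a stationary law of the coupled chain, $\mathbb Ed\le1+(1-\delta)\mathbb Ed$. Hence $\mathbb Ed\le1/\delta$.

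The assumption also holds for hard-core and antiferromagnetic Ising models on bounded-degree graphs, with a fixed gap from the uniqueness threshold (Chen et al., 2020). In all these models any set of spins may be hidden, although the visible spins then need not form a sparse Markov random field.

### 7.3 Strongly Rayleigh distributions

This class includes determinantal point processes with Hermitian kernels and weighted random spanning trees. Borcea et al. (2009) show that it is closed under conditioning, that its members have nonpositive pairwise correlations, and that each member is a marginal of a member with a fixed number of ones.

When the number of ones is fixed, revealing $X_j$ moves all other marginals in the same direction. Their total displacement equals that of coordinate $j$, which is at most one. Hence every strongly Rayleigh law satisfies Assumption 3.1 with $\eta=4$.

## 8 Discussion

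The guarantees are averages over positions, and this cannot be avoided. Take a uniformly random one-hot vector, together with a bit recording which half contains the one. The total influence is bounded, but no bounded set of positions predicts that bit.

The constants are large, and the powers of $1/\varepsilon$ in the upper and lower bounds do not match. The training guarantee concerns a convex model. We do not analyse gradient descent on a Transformer, and we do not prove that the estimator of Theorem 6.2 can be made efficient.

## 9 Conclusion

For a fixed alphabet and per-token accuracy, bounded total influence implies a context size and an interaction order that do not grow with the sequence length. It also makes masked diffusion learnable from logarithmically many sequences. It remains open whether the influence bound can be required only in typical contexts.

## A The exact sampler and its stability

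We call a quantity *moderate* if it is at most $(M/\varepsilon)^{C\eta}$ for an absolute constant $C$. Sums and products of boundedly many moderate quantities are moderate. So are $\eta$ and $T^\eta$. The constant $C_0$ is chosen last.

### A.1 Entropy identities

Put $h_i(\alpha,J)=H(X_i\mid X_{S\cap J})$, with $S$ as in Section 3, and $h_i(\alpha)=h_i(\alpha,[L])$. These quantities lie in $[0,\log M]$ and are nonincreasing in $\alpha$ and in $J$. The definition of $R$ and the chain rule in a uniformly random order give
$$R(p^J)=\sum_i\int_0^1h_i(\alpha,J_i)\,d\alpha,\qquad H(P)=\sum_i\int_0^1h_i(\alpha)\,d\alpha .$$
By monotonicity in $\alpha$,
$$R(p^J)\le R_T(p^J)\le R(p^J)+\varepsilon L/8. \tag{A.1}$$

The derivative of $x\log x$ has norm one in $L^2[0,1]$. Hence $|x\log x-y\log y|\le|x-y|^{1/2}$, and probability vectors satisfy
$$|H(p)-H(p')|\le M|p-p'|^{1/2}. \tag{A.2}$$

### A.2 Seeds

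Between two feasible patterns, we can mask the differing tokens of the first and then reveal those of the second. All intermediate patterns are feasible, so Assumption 3.1 gives
$$\sum_i\|\pi_i(z)-\pi_i(z')\|_1\le2\eta\,d(z,z'). \tag{A.3}$$
The factor $2$ can be dropped if $z'$ extends $z$.

For a probability vector $p$ and $u\in(0,1)^M$, let $\operatorname{dr}(p,u)$ be the symbol minimizing $(-\log u_a)/p_a$. This is the Gumbel-max rule. For uniform $u$ it has law $p$, and it satisfies the well-known bound
$$\mathbb P\big(\operatorname{dr}(p,u)\ne\operatorname{dr}(p',u)\big)\le\|p-p'\|_1. \tag{A.4}$$
Indeed, if $p_a,p'_a>0$, both draws equal $a$ with probability
$$\frac1{\sum_b\max(p_b/p_a,\,p'_b/p'_a)}\ge\frac{\min(p_a,p'_a)}{\sum_b\max(p_b,p'_b)}.$$
Summing over $a$ gives at least $(1-\delta)/(1+\delta)\ge1-2\delta$, where $\delta=\|p-p'\|_1/2$.

Give each position an independent uniform *seed* $(t_j,u_j)\in(0,1)^{1+M}$. Start from the fully masked pattern $Z_0$. At time $t_j$, reveal
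$$X_j=\operatorname{dr}(\pi_j(Z_{t_j-}),u_j).$$
Given the times, the chain rule shows that $X\sim P$. Thus $X$ is independent of the times, and $Z_t=X_{\{j:t_j\le t\}}$.

Let $\mathcal G_t$ be generated by the set of positions revealed by time $t$ and their seeds. Given $\mathcal G_t$, the other seeds are independent and uniform on $(t,1)\times(0,1)^M$. In particular, each masked position is revealed at rate $1/(1-t)$.

**Lemma A.1.** *Under Assumption 3.1, the following hold.*

*(a) Start two runs at a common time, from feasible patterns that agree outside a position $j$. Give them the same independent uniform seeds at masked positions other than $j$, and arbitrary fixed seeds at $j$. Then $\mathbb E\,d(Z_t,Z'_t)\le(1-t)^{-2\eta}$.*

*(b) Let $\alpha'=\alpha+h(1-\alpha)$ with $h\le1/2$. For $t_j>\alpha$, let $\bar X_j=\operatorname{dr}(\pi_j(Z_\alpha),u_j)$ be the token that parallel decoding would draw. Then*
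$$\mathbb E\,\#\{j:t_j\in(\alpha,\alpha'],\ X_j\ne\bar X_j\}\le\eta Lh^2 .$$

*(c) Let $N=2^\ell\ge2/\theta$. Form a second run by keeping the first $\ell$ binary digits of every seed coordinate and resampling all other digits. For $t\le1-\theta$,*
$$\mathbb E\,d(Z_t,Z'_t)\le3M\eta\,\theta^{-2\eta-2}L/N .$$

*Proof.* (a) Let $D_t$ be one plus the number of disagreements outside $j$. By (A.3) and (A.4), $D_t$ increases by one at rate at most $2\eta D_t/(1-t)$. Grönwall's inequality gives the claim.

(b) At time $t$, the counted events occur at rate at most
$$\frac1{1-t}\sum_j\|\pi_j(Z_t)-\pi_j(Z_\alpha)\|_1\le\frac{\eta\,d(Z_t,Z_\alpha)}{1-t}.$$
We have $\mathbb E\,d(Z_t,Z_\alpha)=L(t-\alpha)$ and $1-t\ge(1-\alpha)/2$. Integrating over $(\alpha,\alpha']$ gives at most $\eta Lh^2$.

(c) The runs have the same masked positions at each time $s/N$. Write $z,z'$ for their patterns at that time, and $d_s=\mathbb E\,d(z,z')$. Given the past of both runs, each masked position is revealed in the next interval with probability $h_s=1/(N-s)$. If $(s+1)/N\le1-\theta$, then $h_s\le1/(N\theta)\le1/2$.

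For a position $j$ revealed in this interval, compare consecutive terms of
$$X_j,\quad \operatorname{dr}(\pi_j(z),u_j),\quad \operatorname{dr}(\pi_j(z'),u_j),\quad \operatorname{dr}(\pi_j(z'),u'_j),\quad X'_j .$$
By (b), the first and last comparisons each produce at most $\eta Lh_s^2$ disagreements in expectation. By (A.3) and (A.4), the second produces at most $2\eta h_sd_s$.

For the third, replace the coordinates of $u_j$ one at a time. As one coordinate varies, the draw changes at no more than one threshold. The coordinate lies in the dyadic cell containing that threshold with probability at most $1/N$. The third comparison therefore fails with probability at most $M/N$. Since $L/N$ positions are revealed in the interval on average,
$$d_{s+1}\le(1+2\eta h_s)d_s+2\eta Lh_s^2+ML/N^2 .$$
Up to time $1-\theta$, we have $\sum_sh_s\le\log(1/\theta)$. Hence $d_s\le\theta^{-2\eta}(2\eta\theta^{-2}+M)L/N$. A final incomplete interval adds at most $L/N$. ∎

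## B Tools from spectral independence

Part (a) below follows from the local-to-global theorem of Alev & Lau (2020). Part (b) is a discrete form of the monotonicity studied by Klartag & Putterman (2023); see also Chandrasekaran et al. (2026). We prove both for completeness.

**Lemma B.1.** *Let $X$ satisfy Assumption 3.1 and let $0<\alpha<1$. Write $Z_\alpha=X_S$, where $S$ contains each coordinate independently with probability $\alpha$. Let $g$ be a vector-valued function of feasible patterns.*

*(a)* $\displaystyle \mathbb E|g(X_S)-\mathbb Eg(X_S)|^2\le(1-\alpha)^{1-\eta}\sum_j\mathbb E|g(X_{S\cup j})-g(X_{S\setminus j})|^2 .$

*(b) Put $v(t)=\mathbb E\big|\mathbb E[g(Z_\alpha)\mid Z_t]\big|^2$. If $0<t_0<t<\alpha$ and $v(t)>0$, then $v(t_0)>0$ and*
$$\frac{\log(v(t)/v(t_0))}{\log(t/t_0)}\le(1-\alpha)^{1-\eta}\,\frac{\log(v(\alpha)/v(t))}{\log(\alpha/t)} .$$

*Proof.* **Covariance bound.** Fix a feasible $z$. Let $\Sigma$ be the conditional covariance of the indicators $\mathbf 1\{X_j=a\}$, over masked $j$ and feasible $a$. Let $D$ be the diagonal matrix of their means. Assumption 3.1 says that $D^{-1}\Sigma$ has absolute row sums at most $\eta$. Hence $\Sigma\preceq\eta D$. In other words, if $\sum_j\psi_j(X_j)$ has conditional mean zero, then
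$$\mathbb E\Big[\big|\textstyle\sum_j\psi_j(X_j)\big|^2\,\Big|\,z\Big]\le\eta\sum_j\mathbb E\big[|\psi_j(X_j)|^2\mid z\big]. \tag{B.1}$$

**A discrete inequality.** Add constant dummy coordinates, so that there are $n$ coordinates in total. This preserves (B.1). Reveal the coordinates in a uniformly random order, and let $Y_j$ be the pattern after $j$ steps. Let $k=\lfloor\alpha n\rfloor$, and let $g$ ignore the dummies. Define
$$g_j(Y_j)=\mathbb E[g(Y_k)\mid Y_j],\qquad v_j=\mathbb E|g_j(Y_j)|^2,\qquad N_j=j(1-v_{j-1}/v_j).$$
The sequence $v_j$ is nondecreasing, and $N_j$ is defined when $v_j>0$. We claim that, for $1\le j<k$ and $v_j>0$,
$$N_{j+1}\ge(1-\gamma_j)N_j,\qquad\gamma_j=\frac{\eta-1}{n-j}. \tag{B.2}$$

Given $Y_{j-1}=z$, let $Y',Y''$ be obtained by revealing two distinct uniformly chosen masked positions of $X$, one in each pattern. Apply (B.1) to $\psi_i(a)=g_j(z^{i\leftarrow a})-g_{j-1}(z)$ and subtract the diagonal terms. There are $n-j+1$ masked positions, so averaging over $z$ gives
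$$\mathbb E\langle g_j(Y'),g_j(Y'')\rangle\le v_{j-1}+\gamma_j(v_j-v_{j-1}).$$

Let $G=\mathbb E[g_j(Y_j)\mid Y_{j+1}]$. This is the average of $g_j$ over the $j+1$ ways to mask one token of $Y_{j+1}$. Expanding its square,
$$\mathbb E|G|^2\le\frac{v_j}{j+1}+\frac j{j+1}\big(v_{j-1}+\gamma_j(v_j-v_{j-1})\big)=v_j\Big(1-\frac{(1-\gamma_j)N_j}{j+1}\Big).$$
Also $v_j=\mathbb E\langle g_{j+1}(Y_{j+1}),G\rangle$. Cauchy–Schwarz gives $v_j/v_{j+1}\le\mathbb E|G|^2/v_j$, which proves (B.2).

**Passing to the limit.** Put $\Gamma_n=\prod_{1\le j<k}(1-\gamma_j)$. As $n\to\infty$, we have $\Gamma_n\to(1-\alpha)^{\eta-1}$. The masks on the original coordinates converge jointly to independent masking, so $v_{\lfloor tn\rfloor}\to v(t)$. For large $n$, (B.2) gives $N_{j'}\ge\Gamma_nN_j$ whenever $j\le j'\le k$ and $v_j>0$.

For (a), centre $g$ so that $v_0=0$; we may assume $v_k>0$. The first $j$ with $v_j>0$ has $N_j=j\ge1$. Hence $N_k\ge\Gamma_n$, and
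$$\Gamma_nv_k\le k(v_k-v_{k-1})\le k\,\mathbb E|g(Y_k)-g(Y_{k-1})|^2 .$$
Each original coordinate is the $k$th to be revealed with probability $1/n$. The right side therefore tends to $\alpha\sum_j\mathbb E|g(X_{S\cup j})-g(X_{S\setminus j})|^2$.

For (b), let $k_1=\lfloor tn\rfloor$ and $a=\log(v(\alpha)/v(t))/\log(\alpha/t)$. Since $\log(v_k/v_{k_1})\ge\sum_{k_1<j\le k}N_j/j$, some $j'\in(k_1,k]$ has $N_{j'}\le a+o(1)$. Thus $N_j\le a'+o(1)$ for every $j\le k_1$ with $v_j>0$, where $a'=(1-\alpha)^{1-\eta}a$. Iterating $v_{j-1}=(1-N_j/j)v_j$ down to $\lfloor t_0n\rfloor$ and taking limits gives $v(t_0)\ge v(t)(t_0/t)^{a'}$. ∎

## C Proof of Theorem 4.1, Theorem 4.3 and Corollary 4.4

### C.1 Few seed digits matter

**Proposition C.1.** *Suppose Assumption 3.1 holds. Let $\Phi_1,\dots,\Phi_L$ map feasible patterns to $[0,1]^M$ and satisfy*
$$\sum_i\|\Phi_i(z)-\Phi_i(z')\|_1\le2\eta\,d(z,z').$$
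*Let $\theta,\gamma\in(0,1)$ and $t\le1-\theta$. There are finite sets $B_i$ of binary seed digits, and functions $G_i$ of the digits in $B_i$, such that*
$$\frac1L\sum_i\mathbb E|\Phi_i(Z_t)-G_i|^2\le\gamma^2,\qquad\frac1L\sum_i|B_i|\le\exp\big((M/(\theta\gamma))^{C\eta}\big)$$
*for an absolute constant $C$.*

*Proof.* **Discard the later digits.** Let $N=2^\ell$ be the smallest power of two that is at least $6M\eta^2\theta^{-2\eta-2}\gamma^{-2}$. Let $\xi$ collect the first $\ell$ digits of all seed coordinates. These are $L(M+1)\ell$ independent fair bits. Put $f_i(\xi)=\mathbb E[\Phi_i(Z_t)\mid\xi]$. With $Z'$ as in Lemma A.1(c),
$$\sum_i\mathbb E|\Phi_i(Z_t)-f_i|^2=\frac12\sum_i\mathbb E|\Phi_i(Z_t)-\Phi_i(Z'_t)|^2\le\eta\,\mathbb E\,d(Z_t,Z'_t)\le\frac{\gamma^2L}2. \tag{C.1}$$

**Bound the influences.** For a digit $b$, let $I_b(i)=\mathbb E\|f_i(\xi)-f_i(\xi^{\oplus b})\|_1$, where $\xi^{\oplus b}$ has digit $b$ flipped. A flip changes only one seed. Lemma A.1(a) therefore gives $\sum_iI_b(i)\le2\eta\theta^{-2\eta}$, and
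$$\sum_{i,b}I_b(i)\le LI,\qquad I:=2\eta\theta^{-2\eta}(M+1)\ell .$$
Set $k=\lceil4I/\gamma^2\rceil$, $\tau=k^{-2}9^{-k}$ and $B_i=\{b:I_b(i)\ge\tau\}$. The average size of $B_i$ is at most $I/\tau$, which has the required form. Let $G_i=\mathbb E[f_i\mid\xi_{B_i}]$.

**Apply Friedgut's argument.** Let $f$ be one of the $M$ coordinates of $f_i$, and let $D_bf=(f(\xi)-f(\xi^{\oplus b}))/2$. Its Fourier expansion consists of the terms of $f$ that contain $b$. The hypercontractive inequality states that $\sum_{|U|\le k}\widehat\phi(U)^2\le3^k\|\phi\|_{4/3}^2$ for every real function $\phi$ on the uniform cube (O'Donnell, 2014, Chapter 9). Therefore
$$\sum_{U\not\subseteq B_i}\widehat f(U)^2\le\frac1k\sum_b\|D_bf\|_2^2+3^k\sum_{b\notin B_i}\|D_bf\|_{4/3}^2 .$$
Since $|D_bf|\le1$, we have $\|D_bf\|_2^2\le\mathbb E|D_bf|$. For $b\notin B_i$ we also have
$$\|D_bf\|_{4/3}^2\le(\mathbb E|D_bf|)^{3/2}\le\sqrt\tau\,\mathbb E|D_bf|.$$
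Summing over coordinates and over $i$,
$$\sum_i\mathbb E|f_i-G_i|^2\le LI\big(1/k+3^k\sqrt\tau\big)\le\gamma^2L/2 .$$
This error is orthogonal to the one in (C.1), so the two bounds add. ∎

**Proof of Theorem 4.3.** Let $\Phi_i(z)$ be the one-hot vector of $z_i$, with the mask sent to zero. Apply Proposition C.1 with $\theta=\varepsilon/3$, $t=1-\theta$ and $\gamma^2=\varepsilon/6$. Let $\widetilde X_i$ be the first symbol at which $G_i$ is largest.

If $i$ is visible in $Z_t$ and $\widetilde X_i\ne X_i$, then $|\Phi_i(Z_t)-G_i|^2\ge1/2$. Hence $\mathbb E\,d(X,\widetilde X)/L\le\theta+2\gamma^2=2\varepsilon/3$.

At most $\varepsilon L/3$ of the sets $B_i$ exceed $3/\varepsilon$ times the average size. Replace the corresponding outputs by constants. Each remaining output depends on at most $e^\Lambda$ bits. ∎

### C.2 From seeds to tokens

The predictor sees tokens rather than seeds, and a seed can affect many tokens. The next lemma shows that revealing tokens at positions whose seeds are unimportant has little total effect on the posterior.

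For $j$ masked in $Z_\alpha$ and feasible $a$, write
$$\delta_{ij}(a)=\pi_i(Z_\alpha^{j\leftarrow a})-\pi_i(Z_\alpha).$$

**Lemma C.2.** *Suppose Assumption 3.1 holds. Let $\gamma\le1/2$ and $\alpha'=\alpha+\gamma(1-\alpha)$. Suppose that $G_i$ depends only on the seeds of positions in $J_i$, and that*
$$\frac1L\sum_i\mathbb E|\pi_i(Z_{\alpha'})-G_i|^2\le\gamma^2 .$$
*Then*
$$A:=\frac1L\sum_i\sum_{j\notin J_i}\mathbb E\big[\mathbf 1\{t_j>\alpha\}\,|\delta_{ij}(X_j)|^2\big]\le5\eta^2\gamma .$$

*Proof.* Let $V=\{j:t_j\in(\alpha,\alpha']\}$. With $\bar X_j$ as in Lemma A.1(b), define
$$W_i=\sum_{j\in V\setminus J_i}\delta_{ij}(X_j),\qquad\bar W_i=\sum_{j\in V\setminus J_i}\delta_{ij}(\bar X_j).$$

**The sequential sum correlates with the posterior.** Let $e_{X_i}$ be the one-hot vector of $X_i$. The vector $W_i$ is a function of $(Z_\alpha,Z_{\alpha'})$, and $\pi_i(Z_{\alpha'})=\mathbb E[e_{X_i}\mid Z_\alpha,Z_{\alpha'}]$. Given $(X,Z_\alpha)$, each masked position lies in $V$ with probability $\gamma$. Hence
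$$\mathbb E\langle\pi_i(Z_{\alpha'}),W_i\rangle=\gamma\sum_{j\notin J_i}\mathbb E\big[\mathbf 1\{t_j>\alpha\}\langle e_{X_i},\delta_{ij}(X_j)\rangle\big].$$
Conditioning on $(Z_\alpha,X_j)$ replaces $e_{X_i}$ by $\pi_i(Z_\alpha)+\delta_{ij}(X_j)$. Since $\mathbb E[\delta_{ij}(X_j)\mid Z_\alpha]=0$,
$$\sum_i\mathbb E\langle\pi_i(Z_{\alpha'}),W_i\rangle=\gamma LA. \tag{C.2}$$

**The parallel sum is orthogonal to $G_i$.** Condition on $\mathcal G_\alpha$ and on the seeds in $J_i$. The vectors $\mathbf 1\{j\in V\}\delta_{ij}(\bar X_j)$, for masked $j\notin J_i$, are then independent. They are centred, because $\bar X_j\sim\pi_j(Z_\alpha)$ independently of $t_j$. It follows that
$$\mathbb E\langle G_i,\bar W_i\rangle=0,\qquad\sum_i\mathbb E|\bar W_i|^2=\gamma LA .$$
Subtracting $G_i$ and applying Cauchy–Schwarz gives
$$\sum_i\mathbb E\langle\pi_i(Z_{\alpha'}),\bar W_i\rangle\le\gamma L\sqrt{\gamma A}. \tag{C.3}$$

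**The two sums are close.** Assumption 3.1 gives $\sum_i\|\delta_{ij}(a)-\delta_{ij}(a')\|_1\le2\eta$. By Lemma A.1(b),
$$\sum_i\mathbb E\|W_i-\bar W_i\|_1\le2\eta^2\gamma^2L. \tag{C.4}$$

The entries of $\pi_i$ lie in $[0,1]$, so (C.2)–(C.4) imply
$$\gamma A\le\gamma\sqrt{\gamma A}+2\eta^2\gamma^2\le\tfrac12\gamma^2+\tfrac12\gamma A+2\eta^2\gamma^2 .$$
Thus $A\le(1+4\eta^2)\gamma\le5\eta^2\gamma$. ∎

### C.3 Proof of Theorem 4.1

**One reveal rate.** Fix $\alpha=s/T$ with $1\le s<T$. Set
$$\gamma=\frac{(\varepsilon/(4M))^4}{5\eta^2T^{\eta+1}},\qquad\theta=\frac1{2T},\qquad\alpha'=\alpha+\gamma(1-\alpha)\le1-\theta .$$
By (A.3), Proposition C.1 applies to $\Phi_i=\pi_i$ at time $\alpha'$. In its proof, $\ell$, $I$ and $k=\lceil4I/\gamma^2\rceil$ are all moderate for these parameters. Thus the logarithm of the average-size bound $I/\tau$ is moderate.

Let $J_i^{(s)}$ consist of $i$ and all positions that own a digit in $B_i$. Lemma C.2 gives $A\le5\eta^2\gamma$.

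Let $S$ be the random subset of $[L]\setminus\{i\}$ from Section 3. The $(i,j)$ term of $A$ vanishes unless both positions are masked. It therefore equals
$$(1-\alpha)^2\,\mathbb E|\pi_i(X_{S\cup j})-\pi_i(X_{S\setminus j})|^2 .$$

Now condition on $X_{S\cap J_i^{(s)}}$. The conditional law of the tokens outside $J_i^{(s)}$ satisfies Assumption 3.1. The conditional mean of $\pi_i(X_S)$ is $\pi_i(X_{S\cap J_i^{(s)}})$. Applying Lemma B.1(a) to this law and averaging,
$$\frac1L\sum_i\mathbb E\big|\pi_i(X_S)-\pi_i(X_{S\cap J_i^{(s)}})\big|^2\le(1-\alpha)^{-\eta-1}A\le\Big(\frac\varepsilon{4M}\Big)^4 .$$
By (A.2) and Jensen's inequality,
$$\frac1L\sum_i\big(h_i(\alpha,J_i^{(s)})-h_i(\alpha)\big)\le\varepsilon/4. \tag{C.5}$$

**All reveal rates.** Let $J_i=\bigcup_sJ_i^{(s)}$. Enlarging the sets preserves (C.5), and at $\alpha=0$ there is no loss. Applying (A.1) to $J$ and to the full attention pattern gives
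$$R(p^J)\le H(P)+\varepsilon L/8+\varepsilon L/4 .$$

Let $\bar K$ be the average size of the $J_i$. Its logarithm is moderate. Replace every set of size greater than $2\bar K\varepsilon^{-1}\log M$ by the empty set. This affects at most $\varepsilon L/(2\log M)$ positions and costs at most $\varepsilon L/2$. The remaining sets have size at most $e^\Lambda$. ∎

### C.4 Proof of Corollary 4.4

We use the pinning argument of Montanari (2008). The case $q=1$ follows from Theorem 4.1, so assume $q\ge2$. Let $Y$ be the mixture label.

Apply Theorem 4.1 to each component with accuracy $\varepsilon/4$. Let $J_i$ be the union of the $q$ resulting sets and $\{i\}$, and let $K_0=\max_i|J_i|$. Write $Z=Z_\alpha$, obtained by masking $X$ independently of $(X,Y)$. Since $H(X\mid Y)\le H(P)$,
$$\sum_i\int_0^1H(X_i\mid Z_{J_i\setminus i},Y)\,d\alpha\le H(P)+\varepsilon L/4. \tag{C.6}$$

Put $\alpha_0=\varepsilon/(4\log M)$ and $k_0=\lceil4\log q/(\alpha_0\varepsilon)\rceil$. Draw positions $i_1,\dots,i_{k_0}$ independently and uniformly, and reveal $Z_{J_{i_1}},Z_{J_{i_2}},\dots$ in turn. The total information gained about $Y$ is at most $\log q$. Averaging over the step, the positions and $\alpha$ gives a fixed set $G$, with $|G|\le k_0K_0$, such that
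$$\frac1L\sum_i\int_0^1I(Y;Z_{J_i}\mid Z_G)\,d\alpha\le\frac{\log q}{k_0}. \tag{C.7}$$

For $i\notin G$, the integrand is at least $\alpha\,I(Y;X_i\mid Z_{(G\cup J_i)\setminus i})$. Therefore
$$h_i(\alpha,G\cup J_i)\le H(X_i\mid Z_{J_i\setminus i},Y)+\alpha^{-1}I(Y;Z_{J_i}\mid Z_G).$$
Use this when $\alpha\ge\alpha_0$ and $i\notin G$. Use the bound $\log M$ otherwise.

If $|G|\le\alpha_0L$, then (C.6) and (C.7) show that the sets $G\cup J_i$ have excess risk at most $\varepsilon L$. If $|G|>\alpha_0L$, then $L\le k_0K_0/\alpha_0$, and full attention already has the required size. ∎

## D Proof of Theorem 4.2

Take the sets $J_i$ of Theorem 4.1 with accuracy $\varepsilon/2$, and remove $i$ from $J_i$. Let $D=M\max(1,\max_i|J_i|)$, so that $\log D$ is moderate. Put
$$\nu=(\varepsilon/(4M))^4,\qquad r=\lceil6T^\eta\log(3/\nu)\rceil,\qquad\lambda=D^{-r-2}.$$
For $s\le1$, take $F_{i,s}=0$. Now fix $i$ and $s\ge2$, and let $\alpha=s/T$ and $t=(s-1)/T$. In this proof, $Z_\alpha$ and $Z_t$ are restricted to $J_i$.

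**Choose the logits.** Minimize $\ell_i(\operatorname{Softmax}F,\alpha)+\lambda\|w\|_1$ over logits built from patterns of size at most $r$ in $J_i$. A minimizer exists by coercivity. Comparison with $w=0$ gives $\|w\|_1\le D^{r+2}\log M$. Hence $F\in\mathcal F(\Lambda,e^\Lambda)$.

Let $p=\operatorname{Softmax}F(Z_\alpha)$ and $g=\pi_i(Z_\alpha)-p$. Then $|g|\le\sqrt2$. The optimality conditions give
$$\|\mathbb E[g\chi_\sigma(Z_\alpha)]\|_\infty\le\lambda\quad(|\sigma|\le r),\qquad\mathbb E\langle g,F(Z_\alpha)\rangle=\lambda\|w\|_1\ge0. \tag{D.1}$$

**Compare the loss with an entropy.** The entries of $g$ sum to zero, so the loss equals $\mathbb EH(p)-\mathbb E\langle g,F(Z_\alpha)\rangle$. Also $\mathbb E[p\mid Z_t]=\pi_i(Z_t)-\mathbb E[g\mid Z_t]$. With $v$ as in Lemma B.1(b), concavity of entropy and (A.2) yield
$$\ell_i(p,\alpha)\le\mathbb EH(p)\le\mathbb EH(\mathbb E[p\mid Z_t])\le h_i(t,J_i)+Mv(t)^{1/4}. \tag{D.2}$$

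**Bound the residual under heavy masking.** Let $\rho=1/(2D^2)$ and $t_0=\rho\alpha<t$. The pattern $Z_{t_0}$ keeps each token of $Z_\alpha$ independently with probability $\rho$. Thus
$$\mathbb P(Z_{t_0}=z\mid Z_\alpha)=\sum_{\sigma\text{ extends }z}(-1)^{|\sigma|-|z|}\rho^{|\sigma|}\chi_\sigma(Z_\alpha).$$
There are at most $D^l$ patterns of size $l$ in $J_i$, and each has $2^l$ subpatterns. Using (D.1),
$$v(t_0)\le\sqrt2\sum_z\big|\mathbb E[g\,\mathbf 1\{Z_{t_0}=z\}]\big|\le\sqrt2\Big(\sum_{l\le r}D^{-l}\sqrt M\lambda+\sum_{l>r}\sqrt2\,D^{-l}\Big)\le3D^{-r}.$$

**Transfer the bound to time $t$.** Suppose that $v(t)>\nu$. We have $v(\alpha)\le2$, $\log(\alpha/t)\ge1/T$, $1-\alpha\ge1/T$ and $t/t_0\le D^3$. Lemma B.1(b), applied to the marginal on $J_i$, gives
$$\frac{r\log D-\log(3/\nu)}{3\log D}\le T^\eta\log(2/\nu).$$
This implies $r\le5T^\eta\log(3/\nu)$, a contradiction. Hence $v(t)\le\nu$, and the last term of (D.2) is at most $\varepsilon/4$.

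**Sum over rounds.** By monotonicity, $T^{-1}\sum_{s=2}^{T-1}h_i((s-1)/T,J_i)\le\int_0^1h_i(\alpha,J_i)\,d\alpha$. The first two rounds each have loss $\log M$. Therefore
$$R_T(p)\le R(p^J)+\frac{2L\log M}T+\frac{\varepsilon L}4\le H(P)+\varepsilon L .\qquad∎$$

## E Proof of Theorems 6.1 and 6.2

**Proof of Theorem 6.1.** The coefficient ball is the convex hull of $2N_{\rm par}$ signed coordinate vectors of length $B$. Every partial derivative of the logistic loss lies in $[-1,1]$. The linearized losses of these vertices therefore lie in $[-B,B]$.

For $n$ experts with losses in $[0,1]$, exponential weights has regret at most $\sqrt{(m/2)\log n}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). By convexity and independence of the training sequences, the averaged iterate has expected excess loss at most $B\sqrt{2\log(2N_{\rm par})/m}$ over $\mathcal F(r,B)$. Theorem 4.2 now gives
$$\mathbb E\,R_T(\widehat p)-H(P)\le L\Big(\varepsilon+B\sqrt{2\log(2N_{\rm par})/m}\Big).$$
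Since $\log(2N_{\rm par})\le(\Lambda+1)\log(2ML)$, the second term is at most $\varepsilon$ when $C_0$ is large enough. Inequality (5.1) gives the KL bound. There are $LT$ regressions, each with $m$ steps and $N_{\rm par}$ parameters, which gives the operation count.

For a mixture, apply Corollary 4.4 with accuracy $\varepsilon/2$, and let $K=\max_i|J_i|$. Extend $p^J$ by the uniform law on infeasible patterns, and mix it with the uniform law with weight $\varepsilon/8$. This costs at most $\varepsilon/4$ per token. By (A.1), the resulting predictor has $R_T\le H(P)+\varepsilon L$.

Its log-probabilities $F$ depend on at most $K$ positions and are bounded by $\log(8M/\varepsilon)$ in absolute value. Möbius inversion gives $F=\sum_\sigma w_\sigma\chi_\sigma$, where
$$w_\sigma=\sum_{\sigma'\text{ subpattern of }\sigma}(-1)^{|\sigma|-|\sigma'|}F(\sigma').$$
Thus $F\in\mathcal F(K,B)$ with $B$ depending only on $q,M,\eta,\varepsilon$. The same training bound applies. ∎

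**Proof of Theorem 6.2.** Put $\theta=\varepsilon/11$. Let $K$ be the bound on the number of bits per token in Theorem 4.3 at accuracy $\theta$. Let $\mathcal Q$ be the set of laws generated from $KL$ fair bits, with each token depending on at most $K$ of them. Some $Q^*\in\mathcal Q$ has $W(P,Q^*)\le\theta$, and
$$\log|\mathcal Q|\le L\big(K\log(KL)+2^K\log M\big).$$

For each pair $Q,Q'\in\mathcal Q$, choose a $(1/L)$-Lipschitz function $\phi$ with $\mathbb E_Q\phi-\mathbb E_{Q'}\phi=W(Q,Q')$. Let $\widehat{\mathbb E}$ denote the empirical mean. Define $\widehat Q$ to minimize $\max_\phi|\mathbb E_Q\phi-\widehat{\mathbb E}\phi|$ over $\mathcal Q$. Writing $\Delta=\max_\phi|\mathbb E_P\phi-\widehat{\mathbb E}\phi|$, the triangle inequality gives
$$W(P,\widehat Q)\le3\theta+2\Delta .$$
It remains to show that $\mathbb E\Delta\le4\theta$.

Extend each $\phi$ to patterns by reading the mask as the symbol $1$. Replace $X$ by $Z_{1-\theta}$ in both the population and the empirical means, masking the training sequences independently. This changes $\Delta$ by at most $2\theta$ in expectation.

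The martingale $\mathbb E[\phi(Z_{1-\theta})\mid Z_t]$ is a compensated sum of jumps, with intensity at most $L/(1-t)$. By Lemma A.1(a), its jumps have size at most $b=\theta^{-2\eta}/L$. Its exponential martingale, together with $e^x-1-x\le x^2$ for $|x|\le1$, gives
$$\log\mathbb E\,e^{\lambda(\phi(Z_{1-\theta})-\mathbb E\phi(Z_{1-\theta}))}\le\lambda^2b^2L\log(1/\theta)\qquad(|\lambda|b\le1).$$
There are at most $|\mathcal Q|^2$ test functions, so for $0<\lambda\le1/b$,
$$\mathbb E\Delta\le2\theta+\frac{\log(2|\mathcal Q|^2)}{m\lambda}+\lambda b^2L\log(1/\theta).$$
Take $\lambda=\theta^{4\eta+2}L$. The last term is at most $\theta$. The middle term is at most $\theta$ once $m\ge C(M,\eta,\varepsilon)\log L$. ∎

## F Proof of Theorem 6.3

We use the alphabet $\{\pm1\}$. For an integer $\ell\ge1$, put $\beta=1/(10(\ell+1))$. Let $\kappa\ge\beta^2/2$ be $\log2$ minus the entropy of a sign with mean $\beta$.

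**(a) A switching network.** Take $n=2^\ell$ wires labelled by $\{0,1\}^\ell$, and $\ell$ layers of switches. Layer $k$ pairs the wires whose labels differ only in digit $k$. Each pair has a switch token that decides whether the wires are swapped.

The $n$ input tokens and all switch tokens are independent and uniform. Let $F_b$ be the input routed to output $b$. Given the inputs and switches, the output tokens $Y_b$ are independent with means $\beta F_b$. There are $L=n(\ell+4)/2$ tokens, and
$$P(x)=2^{-L}\prod_b(1+\beta y_bF_b).$$

We check (7.1). Each token lies on at most two input-to-output routes, and flipping it changes at most two factors of this product. Its conditional log-odds are therefore at most $5\beta$ in absolute value. Any two of its single-site conditional laws differ by at most $5\beta/2$ in total variation.

The conditional law of a token is determined by the tokens on the routes through it. Flipping one token can therefore change the conditional laws of at most $2(\ell+1)$ others. Thus (7.1) holds with $\delta=1/2$, and $P\in\mathcal C_L$.

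The entropy is $H(P)=L\log2-n\kappa$. Each output is connected to any given input with probability $1/n$. Let $V$ be a set of at most $K+1$ tokens. Given all switches, each route with both ends in $V$ contributes $\kappa$ to the divergence from uniform, and no other route contributes. By data processing, the marginal on $V$ has divergence at most $\kappa(K+1)^2/n$ from uniform. If $|J_i|\le K$, it follows that
$$h_i(\alpha,J_i)\ge H(X_i\mid X_{J_i\setminus i})\ge\log2-\kappa(K+1)^2/n .$$
When $(K+1)^2\le n/(\ell+4)$, we obtain
$$\frac{R(p^J)-H(P)}L\ge\frac{2\kappa}{\ell+4}-\frac\kappa{\ell+4}\ge\frac1{200(\ell+4)^3}.$$
The same calculation applies to any number of independent copies of the network. Choosing $\ell$ to be a sufficiently small multiple of $\varepsilon^{-1/3}$ proves (a).

For the remaining parts, draw $P$ from a prior and let $X$ be a fresh sample. Every estimator satisfies
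$$\mathbb E\,D_{\rm KL}(P\|\widehat P)\ge H(X\mid\text{data})-H(X\mid P). \tag{F.1}$$

**(b) Random tables.** Form $\lfloor L/(\ell+1)\rfloor$ independent blocks, and fill any remaining positions with uniform tokens. Each block has a uniform address $U\in\{\pm1\}^\ell$ and one output with conditional mean $\beta f(U)$. The tables $f:\{\pm1\}^\ell\to\{\pm1\}$ are independent and uniform across blocks. As in (a), condition (7.1) holds with $\delta=1/2$.

If $m\le2^{\ell-1}$, a fresh address is absent from the data for its block with probability at least $1/2$. In that event the output is conditionally uniform. Each block therefore contributes at least $\kappa/2$ to (F.1). For $L\ge\ell+1$, the total is at least $L/(800(\ell+1)^3)$. Choosing $\ell$ as in (a) proves (b).

**(c) A hidden matching.** Let $L=2n$ and $X=(U,Y)$. Here $U$ is uniform on $\{\pm1\}^n$, and $Y$ is a copy of $U$ with its coordinates rearranged by an unknown uniform permutation. Each such law has $\eta=2$ and entropy $n\log2$.

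The data divide the coordinates of $U$, and those of $Y$, into at most $2^m$ corresponding classes of identical columns. The posterior permutation is uniform within each class. Given the data and a fresh $U$, the fresh $Y$ is therefore uniform among strings with the same number of positive signs in each class. These counts have entropy at most $2^m\log(n+1)$. Hence (F.1) is at least
$$n\log2-2^m\log(n+1)\ge\tfrac{\log2}2L-\sqrt L\log L .$$
This exceeds $L/4$ for large $L$. ∎
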